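# The oversubscription of Dragonfly+ networks with FIFO queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant packet spraying gives Dragonfly+ an oversubscription ratio of 2:1, in the sense that no link has expected load above twice the host rate. We study what this ratio guarantees when links serve packets first-in first-out. We assume large switch radix $2h$, infinite queues and no congestion control.

For a uniformly random permutation with $W\ge h^4$ packets per flow, sent at line rate, we prove that the last packet arrives at time $(2+o(1))W$ with high probability, under every global wiring. This confirms, for random permutations and long flows, a hypothesis of Ulmeanu, Raiciu and Drăcea.

In the worst case the guarantee fails. For the same flow sizes, every wiring has a permutation that takes at least $2.38W$, and the default wiring has one that takes at least $2.72W$. With $\ell$-level fat trees as groups, the default wiring and $W\ge h^{2\ell}$, the load ratio stays 2:1 but the worst completion time is $\Theta(\ell W)$.

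Slowing the senders to half the line rate does not repair the guarantee. Under the default wiring, one finite burst followed by a fixed sequence of permutations at $0.49999$ of the line rate makes the queues grow linearly forever, with probability arbitrarily close to one.

## I. Introduction

Low-diameter topologies are commonly compared by their oversubscription ratio under Valiant routing [3], which sends every packet through a random intermediate point. A ratio of 2:1 is read as two promises: a permutation with $W$ packets per flow finishes in about $2W$ packet times, and any traffic below half the line rate can be sustained.

Ulmeanu, Raiciu and Drăcea [1] prove that Dragonfly+ [2] has this ratio in expectation whenever each host sends and receives at most line rate. They then simulate completion times on sampled permutations. They ask whether their high-probability bound of 2.67:1 for radix 4 extends to larger radixes. They also hypothesize that, with infinite queues and windows, all global wirings eventually perform alike. Their proofs count the packets assigned to a link, whereas a completion time also depends on when those packets reach it.

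We analyze the queues themselves. In the table, $T$ is the completion time of a permutation sent at line rate, and $\ell=2$ is Dragonfly+. Every row assumes FIFO links, infinite queues, no congestion control and sufficiently large half-radix $h$. The bounds on $T$ hold with high probability for $W\ge h^{2\ell}$. Permutations may have fixed points, which are idle hosts.

| Traffic | Levels | Wiring | Outcome | Theorem |
|---|---|---|---|---|
| Random permutation | 2 | any | $T/W=2+o(1)$ | IV.4 |
| Worst permutation | 2 | any | $T/W\ge2.38$ | V.1 |
| Worst permutation | 2 | default | $T/W\ge2.72$ | V.4 |
| Worst permutation | $\ell$ | default | $T/W=\Theta(\ell)$ | V.4 |
| One burst, then changing permutations at rate $0.49999$ | 2 | default | queues grow linearly | VI.2 |

Thus the first promise holds for almost every permutation, but can fail by the order of the route length. The second fails too, although the margin we prove is very small.

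Leighton, Maggs and Rao [4] show that a suitable schedule finishes in time of order congestion plus route length, and they construct path systems on which simple queueing rules are much slower. FIFO can be unstable under adversarial traffic [5], even at arbitrarily low load [6], and on a specially built network under every choice of routes [7]. In those works the network is designed for the counterexample. Here the topology is given, routes are random, and the adversary chooses the traffic in advance.

On the positive side, FIFO networks with equal packet sizes are stable under constant subcritical arrival rates [8]. McClure et al. [10] study queue growth under packet spraying for random permutations. The difficulty in Dragonfly+ is that both halves of a Valiant route use the same links, so the queues feed back into one another.

Our constructions borrow three ideas: nested blocking from [4], turning a delay into a burst from [9], and regenerating a backlog around a cycle from [5].

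Section II defines the model, and section III discusses what the load bound leaves open. Sections IV, V and VI treat random, worst-case and changing permutations. Section VII concludes.

## II. Problem definition

**Notation II.1.** The $\ell$-level network has $h^\ell+1$ groups. A group has $h^{\ell-1}$ leaves with $h$ hosts each, and $h^\ell$ global ports. Leaves and ports are numbered in base $h$, most significant digit first. A switch on level $j\in\{1,\dots,\ell\}$ is named by the first $\ell-j$ digits of a leaf number and the first $j-1$ digits of a port number. The path from a leaf to a port visits the corresponding switch on each level.

A *wiring* joins every two groups by one cable, using each port once. In the *default* wiring, port $p$ of group $g$ leads to group $p$ if $p<g$, and to group $p+1$ otherwise. For $\ell=2$ these are the max-host Dragonfly+ and the default wiring of [1], and the level-2 switches are the spines.

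A *link* is one direction of a cable. For leaves $a,b$ in different groups, the *pass* $(a,b)$ is the path from $a$ up to the cable joining their groups and down to $b$. It has $d=2\ell-1$ links, and its $j$-th link is in *layer* $j$. For $\ell=2$ the layers are the up-links, the global links and the down-links.

**Assumption II.2.** Packets choose routes independently. A packet addressed to another group leaves through a uniformly random port. If it lands in an intermediate group, it takes a uniformly random shortest path inside that group to the port leading to its destination. A packet addressed to its own group takes a uniformly random shortest path inside it.

If the entry and exit ports of the intermediate group have different first digits, the route visits a uniformly random leaf $c$. It then consists of a first pass $(a,c)$ and a second pass $(c,b)$. We call such routes *full*; they are the 2-indirect routes of [1]. On other routes, the first pass means the ascent in the source group, the first global link and any descent in an intermediate group. The remaining switch-to-switch links form the second pass.

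**Property II.3** (the load bound of [1], for every $\ell$). The expected rate at which first-pass traffic is released for a link is at most the average sending rate of the hosts where passes through that link start. The second-pass rate is at most the average receiving rate of the hosts where they end.

*Proof.* Passes through a layer-$j$ link start at $h^{j-1}$ leaves. A packet from one of their $h^j$ hosts uses the link in its first pass with probability at most $h^{-j}$, and no other packet does. The second pass is symmetric. ∎

**Assumption II.4.** Time is slotted. Every link, including host links, has an infinite FIFO queue and sends one packet per slot when the queue is nonempty. The packet joins its next queue in the next slot. Ties are broken arbitrarily, and the network starts empty.

In sections IV and V each flow releases one packet per slot for $W\ge h^{2\ell}$ slots, starting at time zero. In the proofs there, times and packet counts are measured in units of $W$. A packet's *position* $s\in[0,1]$ is its release time. Asymptotics refer to $h\to\infty$ with $\ell$ fixed, and $\varepsilon=h^{-1/3}$.

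**Property II.5.** With probability $1-\exp(-\Omega(h^{1/3}))$, the following holds for every flow, each of its routes, and every $s$. If the route has probability $p$, the number of packets of position at most $s$ that use it is $p(s+O(\varepsilon))$.

*Proof.* We have $p\ge h^{-d}$, so $pW\ge h$. Apply the maximal form of Bernstein's inequality, and take a union bound over the polynomially many flows and routes. ∎

We work on this event throughout sections IV and V.

## III. Link load bound discussion

Property II.3 limits a link's total work, but the link may be idle while that work is held upstream. We follow arrival times using Lindley's formula for a FIFO queue.

**Property III.1.** Suppose the number of arrivals at a link by time $t$ is always within $\delta$ of $A(t)$. Here $A$ is continuous and nondecreasing, $A(0)=0$, and $\delta$ is at least one slot. Then a packet arriving at time $t$ leaves at time

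$$\max_{0\le t'\le t}\bigl(t'+A(t)-A(t')\bigr)+O(\delta).$$

*Proof.* Everything that arrives between $t'$ and the packet must be sent after $t'$ and before the packet. Equality holds when $t'$ starts the current busy period. ∎

If $A$ is 1-Lipschitz, all waits are $O(\delta)$. If $A$ is Lipschitz, so is the displayed exit time. We may therefore follow packets through a bounded number of layers with Lipschitz arrival curves, and errors of size $o(1)$ remain $o(1)$. Extra traffic of total size $o(1)$ on a link can be ignored, whatever its timing.

**Observation III.2.** The load bound does guarantee stability if first-pass packets have priority. Consider any predetermined sequence of permutations at rate $\rho<1/2$. Almost surely, the packets released for one link and one pass in any subinterval of $[0,t]$ number at most $\rho$ times its length plus $o(t)$. Induction along the first pass gives waits of $o(t)$. Induction along the second pass does too, since $2\rho<1$ makes every busy period $o(t)$.

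Under FIFO this induction has no starting point, because a first-layer queue already depends on packets that have completed a pass.

## IV. Oversubscription: random permutations

**Section Overview IV.1.** Let $\ell=2$, with any wiring, and let $\varphi=(1+\sqrt5)/2$. Suppose each up-link receives first-pass traffic at rate 1 and second-pass traffic at rate $1/\varphi$. Since $1+1/\varphi=\varphi$, it emits first-pass traffic at rate $1/\varphi$, which is consistent. We prove that all links stay close to this solution.

Let $n=h(h^2+1)$ be the number of leaves. For a permutation $\pi$, let $hP(b,a)$ count its flows from leaf $a$ to leaf $b$, including fixed points. Let $J$ be the matrix with all entries $1/n$.

**Property IV.2.** A uniformly random $\pi$ satisfies both conditions below with probability $1-\exp(-\Omega(h^{1/5}))$.

1. The spectral norm of $P-J$ is at most $h^{-2/5}$.
2. Take any leaf $a$ and any group $g$ not containing it. Let $Q$ consist of $g$ and the $h$ groups attached to the spine of $g$ that leads to $a$'s group. At most $\varepsilon h$ flows go from $a$ to $Q$, and at most $\varepsilon h$ go from $Q$ to $a$.

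*Proof.* The counts in 2 are hypergeometric with bounded means, so a union bound suffices.

For 1 we use the combinatorial matrix Bernstein inequality [11, Corollary 10.3]. Let $(A_{uv})$ be an $N\times N$ array of Hermitian $m\times m$ matrices with total sum zero and norms at most $r$. Put $\nu=N^{-1}\|\sum A_{uv}^2\|$. Then

$$\Pr\Bigl[\lambda_{\max}\Bigl(\sum_uA_{u\pi(u)}\Bigr)\ge x\Bigr]\le m\exp\Bigl(\frac{-x^2}{12\nu+4\sqrt2\,rx}\Bigr).$$

For hosts $u\in a$ and $v\in b$, take the Hermitian dilation of $h^{-1}(e_be_a^{\mathsf T}-J/n)$. Then $m=2n$, $r\le2/h$ and $\nu\le1/h$. ∎

Section V needs a few exceptional leaves, so we allow them now. Let $S$ be a set of at most five leaves. A leaf or a switch-to-switch link is *ordinary* if it does not touch $S$.

**Lemma IV.3.** Let $\pi$ satisfy the conditions of property IV.2. Run any permutation that contains every flow of $\pi$ with both ends outside $S$. Then waits on ordinary global links and down-links are $O(\varepsilon)$. A packet reaching an ordinary up-link at time $t\le2$ leaves at $\psi(t)+O(\varepsilon)$, where

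$$\psi(t)=\min(t,1)+\sigma^*(t),\qquad \sigma^*(t)=\min(t/\varphi,1).$$

The next three subsections prove the lemma.

### A. Global link and down-link bound

Call a packet *regular* if it belongs to a flow of $\pi$ and takes a full route whose three leaves are ordinary. Condition 2 leaves only $O(\varepsilon h)$ exceptional flows at an ordinary leaf for each intermediate group. Passes touching $S$ form an $O(1/h)$ fraction of those through an ordinary link. Hence irregular packets total $O(\varepsilon)$ on every ordinary link.

Regular packets from $a$ through $c$ reach $c$ in order of position. Let $\sigma_{a,c}(t)$ be the largest position that has arrived by time $t$, or zero if none has. If $a,c$ share a group or either is in $S$, set $\sigma_{a,c}=\sigma^*$. Define

$$F_{c,b}(t)=\sum_aP(b,a)\,\sigma_{a,c}(t),\qquad \bar F_c(t)=\frac1n\sum_a\sigma_{a,c}(t),$$

$$\Delta(c,b)=\sup_t|F_{c,b}(t)-\bar F_c(t)|.$$

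For ordinary $c,b$ in different groups, the number of regular packets that have entered the pass $(c,b)$ by time $t$ is

$$h^{-2}\bigl(\min(t,1)+F_{c,b}(t)+O(\varepsilon)\bigr).\tag{1}$$

The two main terms count first and second passes. Each link $e$ lies on $h^2$ passes; let $\Delta(e)$ be the average of $\Delta$ over them.

Let $e$ be an ordinary link in layer 2 or 3, and let $e'$ be an ordinary link among the $h$ preceding it on these passes. Packets from one leaf $c$ that use $e'$ share every link of the pass up to $e'$. Thus those that have crossed $e'$ by a given time are those that entered before some cutoff $t_c$, and this cutoff does not depend on the target $b$. Ties involve at most $2h$ packets per leaf and fit into the error in (1).

By (1), the cumulative output of $e'$ that continues to $e$ equals $1/h$ of its whole output, up to an error of

$$h^{-1}\bigl(\Delta(e',e)+\Delta(e')+O(\varepsilon)\bigr).$$

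Here $\Delta(e',e)$ averages over passes using both links. Each $e'$ sends at rate at most 1. Summing over $e'$ and applying property III.1 bounds the longest wait at $e$:

$$w(e)=O\bigl(\Delta(e)+\operatorname{avg}_{e'}\Delta(e')+\varepsilon\bigr).\tag{2}$$

### B. Up-link bound

Let $R(a,c)=\sup_t|\sigma_{a,c}(t)-\sigma^*(t)|$. Consider a pass $(c,b)$ between ordinary leaves, and let $Y$ be the $h^2$ targets of passes sharing its up-link.

First-pass traffic alone keeps that link busy during $[0,1]$, apart from time $O(\varepsilon)$. By (1), position $s$ leaves it at time

$$s+\operatorname{avg}_{b'\in Y}F_{c,b'}(s)+O(\varepsilon).$$

Since $s+\sigma^*(s)=\varphi s$ and $\sigma^*$ has slope at most $1/\varphi$,

$$R(c,b)\le\frac1\varphi\Bigl(\operatorname{avg}_{b'\in Y}\sum_aP(b',a)R(a,c)+w(e_2)+w(e_3)\Bigr)+O(\varepsilon),\tag{3}$$

where $e_2,e_3$ are the other links of the pass.

On functions of pairs of leaves, we use the maximum norm and the root-mean-square norm $\|\cdot\|_2$. The operator applied to $R$ in (3) composes a doubly stochastic matrix with an average over disjoint sets. It has norm at most 1 in both norms. Since $1/\varphi<1$, we can iterate (3) and sum a geometric series. The averages in (2) are also bounded in both norms. Therefore

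$$R\le\mathcal L\Delta+O(\varepsilon),\tag{4}$$

where $\mathcal L$ is a nonnegative linear operator whose two norms are bounded by an absolute constant.

### C. Removing exceptional links

Suppose $\Delta\le K\varepsilon+\Gamma$, with $K\ge1$ and $\Gamma\ge0$. By (4) we can write

$$\sigma_{a,c}(t)=\sigma^*(t)+O(K\varepsilon)+r_{a,c}(t),\qquad |r_{a,c}(t)|\le(\mathcal L\Gamma)(a,c).$$

The matrix $P-J$ annihilates constant vectors, so

$$F_{c,b}(t)-\bar F_c(t)=O(K\varepsilon)+\bigl((P-J)\,r_{\cdot,c}(t)\bigr)_b.$$

By property II.5, $\bar F_c$ rises by $O(\varepsilon)$ per slot. Choose $O(1/\varepsilon)$ times spanning the run, depending on $c$, between which it rises by $O(\varepsilon)$. Both $F_{c,b}$ and $\bar F_c$ are nondecreasing, so checking these times determines $\Delta(c,b)$ up to $O(\varepsilon)$. Hence $\Delta\le O(K\varepsilon)+\Gamma'$, where

$$\Gamma'(c,b)^2=\sum_{\text{chosen }t}\bigl((P-J)\,r_{\cdot,c}(t)\bigr)_b^2.$$

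Condition 1 gives, for large $h$,

$$\|\Gamma'\|_2\le O(\varepsilon^{-1/2}h^{-2/5})\,\|\Gamma\|_2\le h^{-1/5}\|\Gamma\|_2.$$

Start from $\Gamma=1$ and repeat twenty times. Then $K=O(1)$ and $\max\Gamma\le n\|\Gamma\|_2=O(1/h)$. So $\Delta=O(\varepsilon)$ everywhere, and (2) and (4) give $w,R=O(\varepsilon)$. By (1), each ordinary up-link has arrival curve $\psi+O(\varepsilon)$. Since $\psi(t)\ge t$ on $[0,2]$, property III.1 proves the lemma. ∎

### D. Discussion

**Theorem IV.4.** Let $\ell=2$ and $W\ge h^4$, and fix any wiring. With probability $1-\exp(-\Omega(h^{1/5}))$, a uniformly random permutation sent at line rate completes in $(2+O(h^{-1/3}))W$ slots.

*Proof.* Take $S=\emptyset$. Each up-link carries $2-O(\varepsilon)$, which gives the lower bound.

On a full route, position $s$ reaches its destination leaf at $\psi(\varphi s)+O(\varepsilon)\le1+s+O(\varepsilon)$. Other routes satisfy the same upper bound. Only $1-s$ of the flow has a later position, so the last host link finishes by $2+O(\varepsilon)$. ∎

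## V. Oversubscription: worst-case permutations

### A. Arbitrary wiring

Changing only the flows that touch five leaves already destroys the ratio.

**Theorem V.1.** Let $\ell=2$ and $W\ge h^4$. Every wiring has a permutation whose completion time at line rate is, with high probability, at least $(4-\varphi-o(1))W$. Here $4-\varphi>2.38$.

*Proof.* Fix $\pi$ as in property IV.2, and a target leaf $b$ in a group $m$. As in [1], let $z_{m,i}$ count the groups at which $m$ and $i$ share a spine. Since $\sum_i z_{m,i}=h^2(h-1)$, almost all groups $i\ne m$ have $z_{m,i}\le h^{3/2}$. Choose a host $x$ in one of them, with $\pi(x)$ outside both $b$ and the leaf of $x$.

Let $S$ consist of $b$ and four *light* leaves, including that of $\pi(x)$ and excluding that of $x$. Replace the flows touching $S$ as follows.

- Choose $h-1$ hosts evenly from the light leaves, and let them send to $h-1$ hosts of $b$. The other hosts of light leaves are idle.
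- Let $x$ send to the remaining host of $b$.
- Let the chosen light hosts receive from outside $S$, and let the hosts of $b$ send outside $S$.
- Match the remaining freed senders and receivers arbitrarily.

By condition 2, $(5-o(1))h$ senders and as many receivers were freed outside $S$, which is enough. Lemma IV.3 applies.

Up to $o(1)$ errors, a down-link into a light leaf receives transit traffic at rate at most $1/\varphi$ and terminating traffic at rate at most $1/4$. The sum is below 1, so its waits are $o(1)$. The same two rates then bound the arrivals at the up-links of light leaves, whose waits are also $o(1)$.

Consequently each down-link into $b$ has received $1-o(1)$ from the light hosts by time $\psi(1)+o(1)=\varphi+o(1)$. By then it has also received $1-o(1)$ of transit traffic. Anything arriving later leaves after time $2-o(1)$.

All but $o(1)$ of the packets of $x$ take full routes through ordinary leaves. Those with position $s>1/\varphi$ reach a down-link into $b$ at time $1+s+o(1)$, and $1+s>\varphi$. Thus $1-1/\varphi-o(1)$ of this flow must still cross its last host link after time $2-o(1)$. Finally, $3-1/\varphi=4-\varphi$. ∎

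### B. Blocks in the default wiring

From now on the wiring is the default one.

**Notation V.2.** *Block* $i$ consists of the groups numbered strictly between $ih^{\ell-1}$ and $(i+1)h^{\ell-1}$. At every group, the ports leading to block $i$ have first digit $i$. Hence every indirect route between different blocks is full. The *bundle* $(X,Y)$ consists of the links on passes from block $X$ to block $Y$.

Our patterns use a bounded number of *core* blocks, and no flow has both ends in the same core block. The other blocks form the *reserve*, which has $O(1)$ active hosts per leaf. Groups outside all blocks are idle. Packets relayed by those groups contribute load $O(1/h)$ to any link of a bundle, so we ignore them.

**Property V.3.** A packet from the reserve whose intermediate leaf is in a core block reaches that leaf with delay $o(1)$.

*Proof.* A bundle into the reserve has second-pass load $O(1/h)$ by property II.3, and its first-pass traffic is released at rate at most 1 per link. Property III.1, applied layer by layer, gives waits of $o(1)$.

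A bundle out of the reserve has first-pass load $O(1/h)$. Its second-pass traffic is released at rate at most 1 per link, and by the preceding paragraph it enters with delay $o(1)$. The same induction applies. ∎

### C. A delay at every layer

We make part of a flow reach its intermediate leaves in a narrow time window. Ordering several such windows then creates a new queue at every layer of the second pass.

Fix $1.4<c_2<\dots<c_d<1.5$, and a small $\theta>0$ with $c_{j+1}-c_j>4\theta$. Let $B$ be block 0 and $C$ be block 1. For each $j=2,\dots,d$, take $\lceil2/\theta\rceil$ further blocks, the *feeders of type $j$*. All these blocks form the core.

Give each leaf a $d$-digit address: the port number leading to its group, followed by its number within the group. Use port numbers as seen from $B$ for other blocks, and as seen from other blocks for $B$. On a pass into or out of $B$, the layer-$j$ link is then specified by the first $d+1-j$ digits of the origin and the first $j$ digits of the target.

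The active hosts are as follows. Rounding causes only $O(1/h)$ errors.

- In $B$, all hosts of leaves with second digit below $h/2$ are active. We call these the active leaves.
- In a feeder of type $j$, leaves with last digit below $\theta h$ are *probe leaves*, with a fraction $c_j-1/2$ of their hosts active. Other leaves have a fraction $c_j-1$ active.
- All hosts of $C$ are active. The *class* of a leaf of $C$ is the largest $j\in\{1,\dots,d\}$ such that its digits $2,\dots,j$ are all below $\theta h$.

Each host of class $j\ge2$ receives from a distinct active host in a probe leaf of type $j$. All other active core hosts send to and receive from reserve hosts as needed. The numbers of missing senders and receivers agree, so an evenly spread set of reserve hosts completes a permutation.

**First pass.** Consider the bundle from a type-$j$ feeder to $B$, and write $c=c_j$. By property V.3, each first-layer link receives second-pass traffic at rate $1/2$ during $[0,1]$. At a probe leaf the total rate is $c$, so a packet entering at $s$ leaves at $cs+o(1)$. At other leaves the total is below 1 and waits are $o(1)$.

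A second-layer link leading to the active half of $B$ therefore has limiting arrival curve

$$A(t)=(1-\theta)\,c\min(t,1)+\theta\,(c+\tfrac12)\min(t/c,1).$$

It is concave with $A(c)\ge c$, so $A(t)\ge t$ on $[0,c]$, and the exit time there is $A(t)$.

All these second-layer links behave alike, and their traffic is uniform over their targets. Later layers thus receive at limiting rate at most 1 and add delay $o(1)$. Position $s$ from a probe leaf reaches any active leaf of $B$ at $f_j(s)+o(1)$, where $f_j(s)=A(c_js)$. This function has slope at least $\theta$, and

$$|f_j(s)-c_j\min(c_js,1)|\le2\theta.\tag{5}$$

In particular, all positions $s\ge1/c_j$ arrive within $2\theta+o(1)$ of time $c_j$.

**Second pass.** Consider passes from active leaves of $B$ to leaves of class $d$. For $j<d$, their layer-$j$ links carry traffic from active leaves only. Each carries mass $1-\theta$ addressed to class $j$.

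By induction, these layer-$j$ links all have the same Lipschitz limiting arrival curve. For $j=1$ this follows from the slope bound on the $f_i$. In each later layer, the incoming links behave alike and the arrival rate is at most $1/\theta$.

Let $\Psi_j(t)$ be the limiting time at which a packet entering such a pass at time $t$ leaves layer $j$. Let $m_j(t',t)$ be the mass using a given layer-$j$ link that enters its pass during $(t',t]$. Property III.1 gives

$$\Psi_j(t)\ge\Psi_{j-1}(t')+m_j(t',t).\tag{6}$$

Put $t_j=c_j+2\theta$ for $j\ge2$.

1. By time 1, the first layer has received mass 1 from its own hosts and $1-\theta$ for class 1. So $\Psi_1(1)\ge2-\theta$.
2. By (5), $m_2(1,t_2)\ge(1-\theta)\bigl(1-(1+2\theta)/c_2^2\bigr)$.
3. For $3\le j<d$, (5) gives $m_j(t_{j-1},t_j)\ge(1-\theta)(1-1/c_j)$.
4. A last-layer link into a class-$d$ leaf gets half of that leaf's traffic through active leaves. Mass $\frac12(1-1/c_d)$ of it arrives no earlier than $\Psi_{d-1}(t_{d-1})-o(1)$.

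Add these contributions using (6). With the $c_j$ close to $3/2$ and $\theta$ small, the sum is arbitrarily close to

$$2+\frac59+\frac{d-3}3+\frac16=\frac{12\ell+25}{18}.$$

For an upper bound on any permutation, each packet is released by time 1. It crosses at most $2d$ links of total load at most $2+o(1)$, and a last link of load 1. We have proved the following.

**Theorem V.4.** Fix $\ell\ge2$, use the default wiring, and let $W\ge h^{2\ell}$. Every permutation has expected link loads at most $2W$. Yet some permutation sent at line rate takes, with high probability, at least

$$\Bigl(\frac{12\ell+25}{18}-o(1)\Bigr)W$$

slots. Every permutation takes at most $(8\ell-2+o(1))W$ slots with high probability. For Dragonfly+ the lower coefficient is $49/18>2.72$.

## VI. Oversubscription: changing permutations

**Section Overview VI.1.** Let $\ell=2$ and $1/2-10^{-5}\le\rho\le1/2$. A link offered load $2\rho$ keeps a backlog for a long time. Withholding its second-pass traffic for $\tau$ slots leaves a backlog of about $\tau/2$ once that traffic arrives. We use one bundle with delay $\tau$ to do this to all three layers of another, whose delay then exceeds $\tau$. Three bundles take turns.

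In this section we count slots and packets directly.

### A. Traffic pattern

The core consists of blocks $0,1,2,3$. Give each core host $v$ its own reserve partner $r(v)$, spread evenly over the reserve leaves. The *base permutation* swaps $v$ and $r(v)$. From time zero on, active hosts release packets in the slots $\lceil i/\rho\rceil$.

Fix bijections between the core blocks. To *pulse* a host $v$ from another core block, take the corresponding host $u$ and replace their two swaps by the cycle

$$u\to v\to r(v)\to r(u)\to u.$$

The traffic remains a permutation at rate $\rho$.

Let $X_0$ be block 3, and let $X_i$ be block $i\bmod3$ for $i\ge1$. Put $\tau_i=(9/8)^i\tau_0$, rounding times to slots. *Stage $i$* has 33 rounds of length $6\tau_i$. During the first $\tau_i$ slots of each round, some hosts of $X_{i+2}$ are pulsed from $X_i$. Otherwise the base permutation runs. The rounds form three phases.

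1. One round pulses all of $X_{i+2}$.
2. Sixteen rounds pulse its groups, one sixteenth at a time.
3. Sixteen rounds pulse its leaves, one sixteenth of every group at a time.

Before time zero there is a single burst of $3\tau_0/2$ slots. In it, $X_0$ sends to its reserve partners and $X_1$ receives from its reserve partners, both at line rate.

Fix a large $h$ and then a large $\tau_0$. By the strong law of large numbers, the following event has probability arbitrarily close to 1. For every host pair, every route of probability $p$ and every $t\ge0$, the number of packets released on that route by time $t$ is within $p(t+\tau_0)/h$ of its mean.

We work on this event. The time elapsed by the end of stage $i+1$ is $O(\tau_i)$. Thus sampling errors, ignored traffic and the delays in property V.3 are all $O(\tau_i/h)$ up to then, with a constant independent of $i$. We omit terms of this order below.

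### B. Growth of the delay

We prove the following statement by induction.

> $(H_i)$ Every packet of a stage-$i$ pulse from $X_i$ to $X_{i+2}$ that is relayed in $X_{i+1}$ reaches its intermediate leaf between $\tau_i$ and $4\tau_i$ slots after release.

For $i=0$, the burst leaves a queue of $3\tau_0/2$ on each up-link of $(X_0,X_1)$. It shrinks by less than $\tau_0/100$ during stage 0. These links have the same arrival curve, with traffic uniform over targets, so the next two layers receive at rate at most 1. This proves $(H_0)$.

Assume the statement through stage $i$. Write $\tau=\tau_i$ and $a=\rho\tau$, and let $E$ be the end of stage $i+1$. We examine the bundle $(X_{i+1},X_{i+2})$ up to time $E$. A packet *enters* it on joining a first-layer queue.

After time zero, traffic for each link $e$ of this bundle is released at rate $2\rho$. It enters immediately unless it belongs to a pulse. Let $D_e(t)$ count the packets for $e$ that have been released but have not entered. The hypothesis and the schedule give three facts.

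**(a)** Always $0\le D_e\le a$, since each pulse enters at least one pulse length before its round ends. So the entries for $e$ in any interval number at most its length plus $a$. This includes the initial burst, which loads this bundle at rate at most 1.

**(b)** If $e$ is in layer $j$, some round of phase $j$ pulses all its targets. At the time $t_e$ when that pulse ends, $D_e(t_e)=a$.

**(c)** From $\tau$ slots before the end of phase $j$ until $E$, every layer-$j$ link has $D_e\le a/16$.

**Upper bounds.** Suppose packets cross the first $j-1$ layers within $U$ slots. Those reaching a layer-$j$ link during $[t',t'']$ entered during $[t'-U,t'']$. By (a), the wait there is at most $U+a$. The delays through one, two and three layers are therefore at most $a$, $3a$ and $7a$.

**Lower bounds.** Stages $i$ and $i+1$ together last less than $421\tau$. Set

$$\eta=a/16+421(1-2\rho)\tau\le0.04\tau.$$

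Suppose packets entering between the end of phase $j-1$ and a time $t\le E$ cross the first $j-1$ layers with delay in $[L,U]$, where $U-L<\tau$. For $j=1$, take $L=U=0$. Consider a packet entering at $t$, after phase $j$ has ended, and let $e$ be its layer-$j$ link.

Packets for $e$ entering between $t_e$ and $t-(U-L)$ reach $e$ after $t_e+L$ and ahead of our packet. By (b) and (c), they number at least

$$2\rho\bigl(t-(U-L)-t_e\bigr)+15a/16.$$

Our packet's delay through $j$ layers is therefore at least

$$L-(U-L)+a-\eta.\tag{7}$$

We apply this once per layer.

1. For entries between the end of phase 1 and $E$, the first-layer delay lies in $[a-\eta,a]$.

2. Consider an entry at $t\le E-\tau$, after phase 1. It reaches layer 2 by $t+a$, ahead of everything entering after $t+\eta$. If its busy period there starts at $t'$, the packets served ahead of it in that period entered during $[t'-a,t+\eta]$. By (a), it leaves by $t+2a+\eta$. Together with (7), the two-layer delay after phase 2 lies in $[2a-3\eta,\,2a+\eta]$.

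3. By (7), entries between the end of phase 3 and $E-\tau$ have three-layer delay at least
$$(2a-3\eta)-4\eta+a-\eta=3a-8\eta>1.17\tau.$$

All pulses of stage $i+1$ are released in this last interval. Their first-pass delays lie between $1.17\tau$ and $7a\le3.5\tau$, up to $O(\tau/h)$. Since $\tau_{i+1}=1.125\tau$, this proves $(H_{i+1})$ for all $h$ above an absolute constant. The errors do not accumulate, because $(H_i)$ contains no error term.

### C. Discussion

Throughout stage $i+1$, the up-links of this bundle hold at least $0.4\tau_i$ packets, while the elapsed time is $O(\tau_i)$. This gives the final result.

**Theorem VI.2.** There are absolute constants $h_0$ and $\kappa>0$ with the following property. Take Dragonfly+ with the default wiring and $h\ge h_0$. Let $1/2-10^{-5}\le\rho\le1/2$ and $\delta>0$. Then there is a traffic schedule, fixed in advance, consisting of one finite line-rate burst followed by permutations at rate $\rho$, such that with probability at least $1-\delta$ the longest queue at time $t$ is at least $\kappa t$ for all large $t$.

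For $\rho<1/2$, every link is offered strictly less than its capacity after the burst. By observation III.2, which is unaffected by a finite burst, the same traffic has backlog $o(t)$ if first-pass packets get priority. The instability is therefore caused by FIFO service.

## VII. Conclusion

At large radix and with long flows, the 2:1 ratio predicts the FIFO completion time of almost every permutation, under every wiring. It is not a worst-case guarantee under any wiring. Under the default wiring the gap grows linearly with the depth of the groups, and changing permutations can keep the network from ever recovering from one burst, even below half the line rate.

We have not determined the exact worst-case completion ratio of Dragonfly+, nor the largest rate at which it is always stable. The instability proof covers only the default wiring, and its constant is not optimized. The results are asymptotic in the radix and do not cover finite buffers or congestion control.

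## References

[1] V.-A. Ulmeanu, C. Raiciu and I.-I. Drăcea. Understanding the oversubscription behaviour of DragonFly+ networks. arXiv:2609.15955, 2026.

[2] A. Shpiner et al. Dragonfly+: Low cost topology for scaling datacenters. *HiPINEB*, 2017.

[3] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. *STOC*, 1981.

[4] F. T. Leighton, B. M. Maggs and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.

[5] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu and J. Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. *J. ACM* 48, 2001.

[6] R. Bhattacharjee, A. Goel and Z. Lotker. Instability of FIFO at arbitrarily low rates in the adversarial queueing model. *SIAM J. Comput.* 34, 2005.

[7] M. Andrews, A. Fernández, A. Goel and L. Zhang. Source routing and scheduling in packet networks. *J. ACM* 52, 2005.

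[8] M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems* 22, 1996.

[9] A. Charny and J.-Y. Le Boudec. Delay bounds in a network with aggregate scheduling. *QofIS*, 2000.

[10] S. McClure et al. Ofan: Optimal load balancing for AI training. arXiv:2610.07230, 2026.

[11] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42, 2014.
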